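# The Kesten–Stigum Threshold for Inferring Deep Concepts in Hopfield-like Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a Hopfield-like network whose couplings use the inverse population covariance of the examples. The examples are the leaves of $K$-ary trees of arbitrary depth, with correlation $\rho$ along each edge, and the internal nodes are hidden concepts. We prove that the inference of deep concepts sets in at the Kesten–Stigum threshold $K\rho^2=1$. Above it, for temperatures in a window below $T=1$ and small extensive load, every concept beyond a fixed distance from the roots and leaves has its own attractor, with an extensive barrier that is uniform in the depth. At or below it, no learning rule can infer arbitrarily deep concepts. Just above the threshold, for every $0<T<1$, we find that the critical load is asymptotic to an explicit multiple of $(K\rho^2-1)^4$. Below this load the attractors exist, and above it there is no barrier along the direction of the concept. The constant includes full replica symmetry breaking. Finally, at any point of the retrieval region of the standard Hopfield model with $0<T<1$, for fixed $\rho$ and large $K$, all examples and all concepts have attractors simultaneously. No replica assumption is used.

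## I. Introduction

An attractor network [1,2] generalizes when it forms a stable state for a concept that it has seen only through noisy examples [3]. Benedetti, Dotsenko, Fischetti, Marinari and Oshanin [4] proposed to obtain this behavior from the pseudo-inverse rule [5], by inverting the population covariance of the examples in place of the empirical one. Their rule is local and applies to hierarchies of any depth. For a single level, their replica calculation and simulations give three observations:

- the generalizing states are metastable;
- they occupy the whole Hopfield retrieval region when the examples are numerous;
- they are much more sensitive to replica symmetry breaking (RSB) than ordinary memories.

This leaves open how far up a hierarchy the inference can go. With a fixed number $K$ of descendants per node, a concept $n$ levels above the data has overlap only $\rho^n$ with each of its examples. It is also strongly correlated with its parent and its children, so its state could slide into theirs. The couplings contain no term designed to prevent this.

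We show that the rule forms separate attractors at arbitrarily high levels, in a nonempty region of loads and temperatures, exactly when $K\rho^2>1$. This is the condition under which the examples retain any information about such levels [6,7]. Near the threshold we compute the critical load, including all RSB corrections. For large $K$ we prove that the whole hierarchy is stored up to the true Hopfield capacity.

Section II discusses earlier work and Sec. III defines the model. Section IV introduces the mean-field potential, Sec. V states the three theorems, and Sec. VI compares them with the replica symmetric approximation. The proofs are in the Appendices.

## II. Related Work

Learning rules for hierarchical patterns go back to Refs. [8,9]. Those of Ref. [8] are close to the present one, and a Hopfield-like capacity for them is an old replica prediction. Recent analyses of one-level families include Refs. [3,4,10]. Rigorous results on stored patterns at small load, including some correlated ones, are in Ref. [11].

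The closest work on deep hierarchies is by Cowsik and Sriram [12]. They compute the signal-to-noise ratio of single spin flips in a dense network with higher-order interactions. They find that it stays bounded away from zero for ancestors when $K\rho^2>1$, and they obtain stability by letting $K$ and the interaction order grow with $N$. Here the interactions are pairwise, $K\ge2$ is fixed, the load is extensive, and the barriers are proportional to $N$.

Ali et al. [13] recently determined the free energy of the standard Hopfield model (see also Ref. [14]). The resulting retrieval region is studied numerically in Ref. [15]. Appendix D adapts their separation of large and small coordinates to dependent patterns, using a site-by-site replacement as in Ref. [16]. Two other ideas are borrowed. Extrema of the kurtosis of whitened data recover *independent* sources [17], and our main calculation is a counterpart for dependent nodes of a tree. A spin glass can give the subleading term of a random optimization problem, as in Ref. [18].

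## III. Model Description

Take $M$ complete $K$-ary trees of depth $D$, with $K\ge2$, and fix $0<\rho<1$. Each root carries an independent uniform sign. Every other node $u$ carries a sign $\eta^u$, equal to that of its parent times an independent sign of mean $\rho$. Independent copies $\eta_i^u$, $i=1,\dots,N$, define one pattern per node.

The $P=MK^D$ leaves are the examples. Their population covariance is $\overline C_{uw}=\mathbb E[\eta^u\eta^w]$. The network of Ref. [4] is

$$
H(\sigma)=-\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j,\qquad
J_{ij}=\frac1N\sum_{u,w\ \mathrm{leaves}}(\overline C^{-1})_{uw}\,\eta_i^u\eta_j^w . \tag{1}
$$

Let $\mu$ be its Gibbs measure on $\{\pm1\}^N$ at temperature $T=1/\beta\in(0,1)$. We assume $P/N\to\alpha>0$. Otherwise $M$ and $D$ are arbitrary, so the depth may be fixed or may grow like $\log N$. The overlaps are $O^u(\sigma)=N^{-1}\sum_i\eta_i^u\sigma_i$.

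For a set $\mathcal A$ of configurations, let $\partial\mathcal A$ consist of those that can leave $\mathcal A$ by one spin flip. A node $v$ has a **$c$-attractor** if there is a nonempty set $\mathcal A$, determined by the examples, such that

$$
\mu(\partial\mathcal A\mid\mathcal A)\le e^{-cN},\qquad
\mu\Big(O^v\ge c+\max_{u\ne v}|O^u|\ \Big|\ \mathcal A\Big)\ge1-e^{-cN}. \tag{2}
$$

By stationarity, Glauber dynamics started from $\mu(\cdot\mid\mathcal A)$ leaves $\mathcal A$ within $n$ updates with probability at most $ne^{-cN}$. The second condition strengthens the notion of generalization in Ref. [4]: the state must be closer to $v$ than to any other concept, as well as to any example.

We say that the network **infers deep concepts** at $(\alpha,T)$ if there are $c>0$ and $L<\infty$ with the following property. For every sequence of forests with $P/N\to\alpha$, with probability tending to one, every node at distance at least $L$ from its root and from the leaves has a $c$-attractor.

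## IV. Mean-Field Theory without Replicas

Let $\mathcal H$ be the linear span of the random variables $\eta^u$, with $u$ a leaf. We give it the inner product $\langle X,X'\rangle=\mathbb E[XX']$ and norm $|X|$, and write $X_i$ for the value of $X$ at site $i$.

Define $m(\sigma)\in\mathcal H$ by $\langle m(\sigma),X\rangle=N^{-1}\sum_i\sigma_iX_i$. Then $H=-N|m(\sigma)|^2/2$ up to a constant. Hence $\mu$ is the marginal of

$$
\mu(\sigma,dX)\propto e^{\beta\sum_i\sigma_iX_i}\,\mathcal N(dX), \tag{3}
$$

where $\mathcal N$ denotes the centered Gaussian measure of variance $T/N$ in each direction. With $f(x)=T\log\cosh\beta x$, the weight of a set $\Omega\subset\mathcal H$ is described by

$$
\mathcal F(\Omega)=\frac TN\log\int_\Omega e^{\beta\sum_if(X_i)}\,\mathcal N(dX). \tag{4}
$$

For a real random variable $U$, let $U_i$ be independent copies, and let $g_i$ be independent standard Gaussian vectors in $\mathbb R^P$. The mean-field potential is

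$$
\Psi_N(U)=-\frac12\mathbb EU^2+\frac TN\,\mathbb E\log\int_{\mathbb R^P}e^{\beta\sum_if(U_i+g_i\cdot z)}\,\mathcal N(dz). \tag{5}
$$

Appendix D shows that this is minus the free energy of the states with condensed field $U$. Stable states therefore correspond to local maxima.

For a constant field $t$, the limit $\Psi_{\rm H}(t)=\lim_N\Psi_N(t)$ exists locally uniformly [13, Theorem 1.3]. It is the exact potential of the standard Hopfield model. The **Hopfield retrieval region** is the set of $(\alpha,T)$ for which $\Psi_{\rm H}(t_0)<\Psi_{\rm H}(t_1)$ for some $0\le t_0<t_1$.

### A. The field of a concept

A node $v$ far from its root and from the leaves sees the infinite $(K+1)$-regular tree. When $K\rho^2>1$, the sum of the signs at distance $n$ from $v$, normalized to variance one, converges in $L^2$. Its limit $Y$ is the field of the concept. Its non-Gaussianity $\kappa_*=3-\mathbb EY^4$ is positive, and

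$$
\kappa_*\sim\frac{2(K^2+7K+1)}{(K-1)^2}\,(K\rho^2-1)^2\qquad\text{as }K\rho^2\downarrow1 \tag{6}
$$

at fixed $K$ (Appendix B).

## V. Analytical Characterization of the Concept States

**Theorem 1 (threshold).** *Fix $K\ge2$ and $0<\rho<1$.*

*(i) If $K\rho^2>1$, there is $T_0<1$ such that the network infers deep concepts for every $T\in(T_0,1)$ and every sufficiently small $\alpha>0$.*

*(ii) If $K\rho^2\le1$, it does not infer deep concepts at any $(\alpha,T)$. Indeed, for a node $v$ at distance $n$ from the leaves, any configuration computed from the examples and independent randomness satisfies $\mathbb E|O^v|\le\delta_n+N^{-1/2}$, where $\delta_n\to0$.*

Part (ii) follows directly from the classical non-reconstruction theorem [7]. Part (i) rests on an exact calculation: $Y$ is a nondegenerate local minimum of the kurtosis for every $K$ and every $\rho$ above the threshold.

To state the critical load, let $g,g_p$ be standard Gaussians with correlation $p$. Let $r>0$ be the unique solution of $\mathbb Ef''(rg)=1$, and put

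$$
b=-r^4\,\mathbb Ef^{(4)}(rg)>0,\qquad \Xi(p)=\operatorname{Cov}\big(f(rg),f(rg_p)\big), \tag{7}
$$

$$
a_c(T)=\frac{b^2}{243}\,\max_{0<p\le1}\frac{p^3}{\Xi'(p)} . \tag{8}
$$

**Theorem 2 (critical load).** *Fix $K\ge2$, $0<T<1$ and $a>0$, and set $\alpha=a\kappa_*^2$. The following hold whenever $K\rho^2-1>0$ is sufficiently small.*

*(i) If $a<a_c(T)$, the network infers deep concepts.*

*(ii) If $a>a_c(T)$, there is no barrier along the field of the concept: for all $0\le t_1<t_2$,*

$$\limsup_{N\to\infty}\,[\Psi_N(t_2Y)-\Psi_N(t_1Y)]<0 .$$

The proof also gives the shape of the potential. Let $G_0(x)=\mathbb Ef(xg)-x^2/2$ and $\Sigma(q)=\inf_{q<p\le1}\Xi'(p)/(p-q)$. As $N\to\infty$ and then $K\rho^2\downarrow1$, uniformly in $q\in[0,1]$,

$$
\frac{\Psi_N(r\sqrt q\,Y)-G_0(r)}{\kappa_*}\longrightarrow V_a(q)=\frac{b\,q^2}{24}+\frac{\sqrt a}2\int_q^1\sqrt{\Sigma(p)}\,dp . \tag{9}
$$

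The first term is the signal of the concept. The second is the ground state energy of a spherical spin glass generated by the other patterns.

**Theorem 3 (many examples).** *Fix $0<\rho<1$, $0<T<1$ and $\alpha>0$.*

*(i) If $(\alpha,T)$ is in the Hopfield retrieval region, there are $c>0$ and $K_0$ with the following property. For every $K\ge K_0$ and any depths, with probability tending to one, every node has a $c$-attractor, including all roots and all examples.*

*(ii) Otherwise, $\limsup_N[\Psi_N(t_2Y)-\Psi_N(t_1Y)]\le CK^{-1/2}$ for all $0\le t_1<t_2$ and all large $K$.*

Since $\alpha$ counts only the examples, the concepts are stored at no cost in capacity as $K\to\infty$.

## VI. Comparison with the Replica Symmetric Approximation

Restricting the spin glass in Eq. (9) to replica symmetric order parameters amounts to taking $p=1$ in Eq. (8). The function $p\,\Xi''(p)/\Xi'(p)$ is increasing, because $\Xi$ has nonnegative Taylor coefficients. The replica symmetric constant is therefore exact if and only if $\Xi''(1)\le3\Xi'(1)$. Otherwise the maximum is attained at some $p<1$, and the optimal order parameter varies continuously on $[p,1]$ (Appendix F).

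As $T\to0$, we have $f(x)\to|x|$. Thus $r^2$ and $b$ both tend to $2/\pi$, and $\Xi'(p)\to(4/\pi^2)\arcsin p$. This gives

$$
\lim_{T\to0}a_c(T)=\frac1{243}\max_{0<p\le1}\frac{p^3}{\arcsin p}\approx0.002834 .
$$

The replica symmetric value is $2/(243\pi)\approx0.002620$, so full RSB raises the critical load by about $8\%$. The one-step correction for the standard Hopfield model is about $0.2\%$ [19]. The enhanced RSB observed in Ref. [4] thus has an exactly solvable counterpart.

## VII. Conclusions

A local pairwise rule can separate the levels of an arbitrarily deep hierarchy at extensive load, down to the information-theoretic threshold. Its critical load vanishes there with exponent four, and it reaches the Hopfield capacity when each concept has many descendants.

Several questions remain open. We do not treat $T=0$. For general $K\rho^2>1$ we cover only a window of temperatures, whereas Theorems 2 and 3 cover every $0<T<1$ in their regimes. Nodes near the roots and leaves are covered only for large $K$. Finally, the converse parts of Theorems 2 and 3 concern the direction $Y$. They do not classify other states, such as the asymmetric ones of Ref. [4].

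## Appendix A: Coordinates and basic estimates

**Conventions.** We follow one node $v=v_N$ along a sequence of forests. For Theorems 1 and 2 we assume that its distance $L_N$ from its root and from the leaves tends to infinity. "W.h.p." means with failure probability $o(N^{-2})$. A random inequality with error $o(1)$ is meant to hold w.h.p. for each fixed tolerance.

We will show that $v_N$ has a $c$-attractor w.h.p., with $c$ independent of the sequence. This suffices. If no fixed $L$ gave failure probability at most $N^{-2}$ for all large $N$, a diagonal sequence would give a contradiction. A union bound then covers the at most $2P$ nodes.

Constants $c,C$ may change between occurrences. They may depend on $T$, on a bound for $\rho$ away from one, and on the stated bounds for norms. They never depend on the depth.

**Coordinates.** Orient the tree containing $v$ away from $v$, and the other trees away from their roots. We call these starting nodes *origins*. The law of the signs does not depend on the choice of origins. Write $u^-$ for the predecessor of $u$, and call a set *initial* if it contains the predecessors of its elements.

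Let $s=\sqrt{1-\rho^2}$. Put $\phi_u=\eta^u$ at an origin, and otherwise

$$\phi_u=(\eta^u-\rho\eta^{u^-})/s=\eta^{u^-}\chi_u .$$

The $\chi_u$ are independent, with first four moments $0,\ 1,\ -2\rho/s,\ 1+4\rho^2/s^2$. In any order that lists predecessors first, the $\phi_u$ are bounded martingale differences with conditional variance one. They are therefore orthonormal, and $X=\sum x_u\phi_u$ is sub-Gaussian with constant $C|X|$.

Write $\|X\|_p$ for the $\ell^p$ norm of $(x_u)$. Set $y_u=x_u/s$, except that $y_u=x_u$ at origins. The overlaps $h_u=\mathbb E[X\eta^u]$ equal $x_u$ at origins and satisfy

$$
h_u=\rho h_{u^-}+sx_u,\qquad |h_u|\le\min\{|X|,\ \|X\|_\infty/(1-\rho)\}. \tag{A1}
$$

Moving an origin changes only the coordinates along one path. By (A1) and Young's convolution inequality, it changes $\|X\|_3$ by at most a constant factor.

The coefficient of $\eta^u$ in $X$ is $y_u-\rho\sum_{w^-=u}y_w$. Hence $X\in\mathcal H$ if and only if

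$$
y_u=\rho\sum_{w:\,w^-=u}y_w\quad\text{for every node $u$ that is not an example}. \tag{A2}
$$

Let $\kappa(X)=3|X|^4-\mathbb EX^4$. Adding a term $x_u\phi_u$ to the earlier ones changes $\kappa$ by $-4h_{u^-}x_u^3\,\mathbb E\chi^3-x_u^4(\mathbb E\chi^4-3)$, or by $2x_u^4$ at an origin. Therefore

$$
\tfrac12\kappa(X)=\sum_{\text{origins}}y_u^4+s^2\sum_{\text{other }u}\big[4\rho\,h_{u^-}y_u^3+(1-3\rho^2)y_u^4\big]. \tag{A3}
$$

In particular, $\kappa$ is a bounded quartic form on $\ell^3$.

**Lemma 1.** *Let $|X|\le R$ and $X=U+Z$, where $U$ is the restriction of $X$ to an initial set, possibly empty. Let $g$ be an independent standard Gaussian. Suppose that the derivatives of $\Phi$ of orders $1$ to $7$ are bounded by $C(1+x^2)$, and put $\Delta=\mathbb E\Phi(X)-\mathbb E\Phi(U+|Z|g)$. Then*

$$|\Delta|\le C\|Z\|_3^3. \tag{A4}$$

*If $\Phi$ is odd, then*

$$\mathbb E[\eta^u\Phi(X)]=h_u\,\mathbb E\Phi'(|X|g)+O(\|X\|_3^3). \tag{A5}$$

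*These two estimates use only three derivatives. If $\Phi$ is even, then*

$$
\Delta=-\frac{\kappa(X)-\kappa(U)}{24}\,\mathbb E\Phi^{(4)}(|X|g)+O\big((\|Z\|_\infty^2+\|X\|_3^3)\|Z\|_3^3\big). \tag{A6}
$$

*Proof.* List the initial set first. Replace the remaining $\phi_u$ by independent Gaussians, from last to first. The first two conditional moments agree, so Taylor's formula gives (A4).

For (A5), move the origin to $u$. By symmetry the left side is $\mathbb E[\Phi(X)\mid\eta^u=1]$. The same replacement turns it into $\mathbb E\Phi\big(h_u+\sqrt{|X|^2-h_u^2}\,g\big)+O(\|X\|_3^3)$. Expand in $h_u$, using oddness and (A1).

For (A6), let $X^{(u)}$ be the hybrid sum at step $u$, with the $u$-th term omitted. This step contributes

$$
\frac{x_u^3}6\,\mathbb E\chi^3\;\mathbb E[\eta^{u^-}\Phi'''(X^{(u)})]+\frac{x_u^4}{24}(\mathbb E\chi^4-3)\,\mathbb E\Phi^{(4)}(X^{(u)})+O(|x_u|^5).
$$

At an origin the third and fourth moments are $0$ and $1$. Average over the Gaussian part of $X^{(u)}$, then apply (A5) and (A4) to the two expectations. The variance of $X^{(u)}$ is $|X|^2-x_u^2$. Summing over $u$ and using (A3) proves the claim. ∎

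**Lemma 2.** *Let $\Phi$ be Lipschitz with $\Phi(0)=0$. W.h.p., for all $X\in\mathcal H$ with $|X|\le R$ and all $u$, the empirical means of $\Phi(X_i)$ and $\eta_i^u\Phi(X_i)$ are within $CR\sqrt\alpha$ of their expectations.*

*Proof.* Each centered empirical process has sub-Gaussian increments with constant $C|X-X'|/\sqrt N$, on a ball of dimension $P$. Dudley's tail bound [20] gives the estimate with failure probability $2e^{-P}$. Take a union bound over $u$. ∎

Given $X$, the spins in (3) are independent with means $f'(X_i)$. Lemma 2 and Hoeffding's inequality therefore give, for $|X|\le R$ and outside conditional probability $e^{-cN}$,

$$
O^u(\sigma)=\mathbb E[\eta^uf'(X)]+O(\sqrt\alpha)\quad\text{for all }u. \tag{A7}
$$

Lemma 2 with $\Phi(x)=|x|$ gives $N^{-1}\sum_if(X_i)\le C|X|$ for all $X\in\mathcal H$. The Gaussian tail of $\mathcal N$ then yields

$$\mathcal F(\{|X|\ge R\})\le-R\quad\text{for large }R. \tag{A8}$$

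For $\Omega\subset\mathcal H$, let $\partial\Omega$ be the set of points outside $\Omega$ within Euclidean distance $N^{-1/2}$ of it.

**Lemma 3.** *Suppose $\mathcal F(\partial\Omega)\le\mathcal F(\Omega)-c$. Let $p(\sigma)=\mu(X\in\Omega\mid\sigma)$ and $\mathcal A=\{p\ge1/2\}$. Then $\partial\mathcal A$, and the symmetric difference of the events $\{\sigma\in\mathcal A\}$ and $\{X\in\Omega\}$, have measure at most $Ce^{-cN}\mu(\mathcal A)$.*

*Proof.* Given $\sigma$, the field $X$ is Gaussian with mean $m(\sigma)$ and variance $T/N$. Gaussian isoperimetry gives $\min(p,1-p)\le C\mu(X\in\partial\Omega\mid\sigma)$. The $\mu$-average of $\min(p,1-p)$ is exactly the measure of the symmetric difference. It is thus at most $Ce^{-cN}\mu(X\in\Omega)$, and in particular $\mu(X\in\Omega)\le2\mu(\mathcal A)$ for large $N$.

Since $|X_i|\le C\sqrt N|X|$, a spin flip moves $m(\sigma)$ by $O(N^{-1/2})$, which is a bounded number of standard deviations. Hence $1/2\le p\le1-c'$ on $\partial\mathcal A$ for some $c'>0$. The bound on $\mu(\partial\mathcal A)$ follows. ∎

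## Appendix B: Stability of a concept on the infinite tree

Set

$$\lambda=K\rho^2>1,\quad d=K+1,\quad k=1/K,\quad \theta=1/(K\rho),\quad \nu=s^2\lambda/(\lambda-1).$$

Let $\mathcal H_\infty$ be the space of square-summable solutions of (A2) on the $d$-regular tree with origin $v$.

By *equal splitting* from a node $w\ne v$ we mean that each further generation multiplies $y$ by $\theta$. Since $K\theta^2=1/\lambda$, the resulting branch has squared norm $\nu y_w^2$. By (A2), its inner product with any $X'\in\mathcal H_\infty$ is $\nu y_wy'_w$.

Let $Y_0$ have $y=1$ on the neighbors of $v$, followed by equal splitting. Then $y_v=\rho d$ and $|Y_0|^2=\rho^2d^2+d\nu$. The restriction of $Y_0$ to the ball of radius $n$ is $\theta^{n-1}$ times the sum of the signs at distance $n$. Hence $Y=Y_0/|Y_0|$.

The overlaps $h_n$ of $Y_0$ at distance $n$ obey $h_0=\rho d$ and $h_{n+1}=\rho h_n+s^2\theta^n$. They are positive, and

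$$h_0-h_1=(1-\rho)(K\rho-1)>0. \tag{B1}$$

Taking differences in the recursion shows that they decrease strictly.

**Proposition 4.** *We have $\kappa_*>0$. For $Z\in\mathcal H_\infty$ orthogonal to $Y$, the coordinate of $Z$ at $v$ vanishes, and $\kappa(Y+Z)$ has no term linear in $Z$. Its quadratic term is at most $2(1-\gamma)\kappa_*|Z|^2$ for some $\gamma\in(0,1)$. At fixed $K$, the constant $\gamma$ has a positive limit as $\lambda\downarrow1$.*

*Proof.* **Diagonalization.** For a node $u$, form the space $\mathcal W_u$ as follows. Assign values $y=\delta_j$ with $\sum_j\delta_j=0$ to the successors of $u$, continue by equal splitting, and put zero elsewhere. A vector orthogonal to every $\mathcal W_u$ takes equal values on the successors of each node, so it is a multiple of $Y$. The $\mathcal W_u$ therefore span $Y^\perp$, and their elements vanish at $v$.

Average over permutations of the branches leaving $u$. This annihilates $\mathcal W_u$, fixes $Y$, and fixes $\mathcal W_w$ unless $w=u$ or $w$ lies beyond $u$. Thus distinct spaces $\mathcal W_u$ are orthogonal, both for the inner product and for the Hessian of $\kappa$ at $Y$. It suffices to treat one of them.

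**One branch.** Consider a branch with initial value $y$ and equal splitting, attached to a node with overlap $h$. Its contribution to (A3) has the form $S(h,y)=B_1hy^3+B_2y^4$, where

$$S(h,y)=s^2[4\rho hy^3+(1-3\rho^2)y^4]+K\,S(\rho h+s^2y,\theta y).$$

Comparing coefficients gives

$$
B_1=\frac{4\rho s^2}{1-\theta^2},\qquad
B_2=\frac{s^2}{1-K\theta^4}\Big(1-3\rho^2+\frac{4s^2\theta^2}{1-\theta^2}\Big).
$$

In particular, $Q:=\kappa(Y_0)/2=\rho^4d^4+B_1\rho d^2+B_2d$.

Let $u$ be at distance $n$ from $v$, and let $Z\in\mathcal W_u$ have $\sum_j\delta_j^2=1$, so that $|Z|^2=\nu$. The only part of $\kappa(Y_0+Z)/2$ that depends on $Z$ is $\sum_jS(h_n,\theta^n+\delta_j)$. Its linear term vanishes, and its quadratic term is

$$\Lambda_n=3B_1h_n\theta^n+6B_2\theta^{2n}.$$

**The largest eigenvalue.** Since $K\theta^4<\theta^2$, we have $B_2\ge-2\rho^2s^2/(1-\theta^2)$. As $d\ge3$, both $B_1h_0+2B_2$ and $B_1h_0+4B_2$ are positive. Thus $3B_1h_0y+6B_2y^2$ increases on $[0,1]$. Together with $h_n\le h_0$, this gives $\Lambda_n\le\Lambda_0$ and $\Lambda_0>0$.

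It remains to prove $\Lambda_0/\nu<2Q/|Y_0|^2$, which is the positivity of

$$I=\frac{2Q}d-\Lambda_0\Big(1+\frac{\rho^2d}\nu\Big).$$

Substituting $\rho^2=\lambda k$ and $\theta^2=k/\lambda$ gives

$$
\begin{aligned}
\frac{k(\lambda-k)(\lambda^2-k)}{2\lambda^2}\,I
={}&(1+k)^3(\lambda-k)(\lambda^2-k)\\
&-2k(1+k)(\lambda^2-k)\big[(3+2k)\lambda-2-3k\big]\\
&-k\big[(1-k^2)\lambda+3k-3k\lambda^2\big]\big[(3+k)\lambda-1-3k\big]\\
={}&(1-k)\big[(1-2k)\lambda^3+3k^2\lambda(\lambda-1)+k^3(2-k)\big].
\end{aligned} \tag{B2}
$$

The last expression is positive for all $0<k\le1/2$ and $\lambda\ge1$. Hence $Q>0$, and we can take $\gamma=dI/(2Q)$. ∎

At $\lambda=1$ we have $B_1=4\rho$, $B_2=1+k$ and $Q=k^2d^2(K^2+7K+1)$. Also $|Y_0|^2\sim d(1-k)/(\lambda-1)$. Since $\kappa_*=2Q/|Y_0|^4$, this proves (6).

**Transfer to finite forests.** Given $U\in\mathcal H_\infty$, keep its coordinates on the ball of radius $\lfloor L_N/2\rfloor$. Continue to the leaves by dividing equally among the successors in (A2). Each generation multiplies the squared norm by $1/\lambda$, with one extra factor of at most two at the original root. The added part therefore has vanishing norm. We call the resulting element of $\mathcal H$ the *transfer* of $U$, and write $Y_N$ for the normalized transfer of $Y$.

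## Appendix C: Proof of Theorem 1

**Part (i).** Consider

$$G_4(U)=\tfrac12|U|^2-\tfrac14|U|^4+\tfrac1{12}\kappa(U),\qquad t^2=\frac3{3-\kappa_*}.$$

By Proposition 4, $tY$ is a critical point of $G_4$ on $\mathcal H_\infty$. For $Z\perp Y$, the quadratic term of $G_4((t+e)Y+Z)$ is at most $-e^2-\gamma\kappa_*t^2|Z|^2/6$.

These bounds pass to finite forests. Indeed, let $Z_N\in\mathcal H$ be unit vectors orthogonal to $Y_N$. Along a subsequence they converge coordinatewise to some $Z\in\mathcal H_\infty$, with $Z\perp Y$ and $|Z|\le1$. In (A3), every term of degree at most two in $Z_N$ contains a factor $y_u(Y_N)$, which is uniformly small far from $v$. The remaining factors have a bounded sum, by (A1) and Cauchy–Schwarz. So the linear and quadratic terms converge to those of $Z$.

It follows that, uniformly over $V\in\mathcal H$ with $|V|\le1$,

$$G_4(tY_N+V)\le G_4(tY_N)+o(1)-c|V|^2+C|V|^3. \tag{C1}$$

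Put $\beta=1+\tau$ and $X=\sqrt\tau\,U$. Taylor's formula and sub-Gaussianity give, for bounded $U$,

$$\mathbb Ef(X)-\tfrac12|X|^2=\tau^2G_4(U)+O(\tau^3),\qquad \mathbb E[\eta^uf'(X)]=\sqrt\tau\,h_u(U)+O(\tau^{3/2}).$$

Let $\Omega=\{|U-tY_N|\le\delta\}$. Choose $\delta$ small, and then $\tau$ small. By (C1), the first expression is lower by $c\tau^2\delta^2$ on $\partial\Omega$ than on a concentric ball $\{|U-tY_N|\le\delta'\}$ of fixed smaller radius. Lemma 2 and a comparison of volumes give

$$\mathcal F(\partial\Omega)-\mathcal F(\Omega)\le-c\tau^2\delta^2+C\sqrt\alpha+C\alpha\log(2\delta/\delta').$$

This is negative for small $\alpha$, so Lemma 3 applies.

By (A7), the overlaps given $X\in\Omega$ are $\sqrt\tau\,[t\,h_u(Y_N)+O(\delta+\tau)]+O(\sqrt\alpha)$. By (B1) and the monotonicity of $h_n$, the overlap with $v$ exceeds all others in absolute value by a positive constant. Lemma 3 transfers this to $\mu(\cdot\mid\mathcal A)$, which proves (2).

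**Part (ii).** Embed the tree of $v$ in the $(K+1)$-regular tree. Let $\delta_n$ be the mean absolute value of the conditional expectation of $\eta^v$, given the signs at distance $n$. The non-reconstruction theorem [7] states that $\delta_n\to0$ when $K\rho^2\le1$.

All examples are at distance at least $n$ from $v$. By the Markov property, $\hat\eta_i=\mathbb E[\eta_i^v\mid\text{examples}]$ satisfies $\mathbb E|\hat\eta_i|\le\delta_n$. Given the examples and $\sigma$, the variables $\eta_i^v-\hat\eta_i$ are independent and centered, with variance at most one. Hence $\mathbb E|O^v|\le\delta_n+N^{-1/2}$. Applied to a sample from $\mu(\cdot\mid\mathcal A)$, this excludes (2) with fixed $c$ as $n\to\infty$. ∎

## Appendix D: Free energy computation

Write $F_N(U)=\Psi_N(U)+\mathbb EU^2/2$, which is nonnegative. Set $c_\alpha=\sqrt\alpha/(2+2\sqrt\alpha)$.

**Lemma 5.**

*(a) For any $U,U'$ there is an even function $\Phi$, with $|\Phi'|\le1$ and $|\Phi^{(j)}|\le C_j(T)$, such that $F_N(U)-F_N(U')=\mathbb E\Phi(U)-\mathbb E\Phi(U')$.*

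*(b) Changing $P$ by $o(N)$ changes $F_N$ by $o(1)$, uniformly in $U$.*

*(c) For an independent standard Gaussian $g$, uniformly in $U$ and bounded $\tau\ge0$,*

$$\Psi_N(U+\sqrt\tau g)\le\Psi_N(U)-c_\alpha\tau+o(1). \tag{D1}$$

*Proof.* (a) Change the field at one site at a time. Let $\langle\cdot\rangle_i$ be the Gibbs average over $z$ with site $i$ removed. Then $\Phi$ is the average over $i$ of the even functions

$$x\mapsto T\,\mathbb E\log\langle\cosh\beta(x+g_i\cdot z)\rangle_i .$$

Before the expectation, each is a translate of $f$ plus a constant. This gives the derivative bounds.

(b) Let $W=N^{-1}\sum_{j=1}^Pg^j(g^j)^{\mathsf T}$, with standard Gaussian $g^j\in\mathbb R^N$. Integrating over $z$ gives

$$F_N(U)=\frac TN\,\mathbb E\log2^{-N}\sum_\sigma e^{\beta(\sum_iU_i\sigma_i+\sigma\cdot W\sigma/2)}.$$

Let $F^\ell$ be the same expression for $W^\ell=W+\ell N^{-1}g^0(g^0)^{\mathsf T}$. It is increasing and convex in $\ell$. By symmetry among the $P+1$ patterns, its derivative at $\ell=1$ is at most $\mathbb E\|W^1\|/(2P+2)$. Hence $0\le F^1-F^0\le C/N$, which proves (b).

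(c) Take $1<\ell<1+\sqrt\alpha$. We use two facts from Ref. [21]. The largest eigenvalue of $W^\ell$ tends to $(1+\sqrt\alpha)^2$. The set of nonzero eigenvalues of $W^1$ converges to the interval $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.

The two matrices have the same rank and their eigenvalues interlace. Their ordered eigenvalues thus differ by $o(1)$ uniformly. Both laws are orthogonally invariant, so they can be coupled with the same eigenvectors. This gives $F^\ell=F^1+o(1)=F^0+o(1)$.

Finally,

$$\frac\ell{2N}(g^0\cdot\sigma)^2\ge\sqrt\tau\,g^0\cdot\sigma-\frac{N\tau}{2\ell}.$$

Therefore $F_N(U+\sqrt\tau g)\le F_N(U)+\tau/(2\ell)+o(1)$. Subtract the variance terms and let $\ell\uparrow1+\sqrt\alpha$. ∎

For $X\in\mathcal H$, let $S(X)$ be the smallest initial set containing $v$ and all nodes with $|x_u|\ge N^{-1/4}$. Let $X^\sharp$ be the restriction of $X$ to $S(X)$. For bounded $|X|$ we have $|S(X)|\le C\sqrt N\log N$ and $\|X-X^\sharp\|_3\to0$.

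**Proposition 6.** *For deterministic sets $\Omega\subset\{X\in\mathcal H:|X|\le R\}$,*

$$\mathcal F(\Omega)\le\sup_{X\in\Omega}\Psi_N(X^\sharp)+o(1). \tag{D2}$$

*For a bounded deterministic sequence $U\in\mathcal H$ with $|U-U^\sharp|\to0$, and any fixed $\delta>0$,*

$$\mathcal F\big(\{\|X-U\|_3\le\delta,\ |X|\le|U|+3+2\sqrt\alpha\}\big)\ge\Psi_N(U)-o(1). \tag{D3}$$

*Proof.* **Concentration and replacement.** Fix a bounded field $U$ supported on an initial set $S$. Consider

$$\frac TN\log\int e^{\beta\sum_if(U_i+Z_i)},$$

integrated against a deterministic finite measure on bounded fields $Z$ supported off $S$.

Removing site $i$ lowers the logarithm by $\log\langle\cosh\beta(U_i+Z_i)\rangle_i\ge0$. Given the other sites, this quantity has a bounded exponential moment. The martingale Bernstein inequality therefore gives concentration about the mean, with failure probability $e^{-cN}$ for each fixed tolerance.

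Suppose also that $\|Z\|_\infty=o(1)$. Replace the $\phi_{u,i}$ with $u\notin S$ by Gaussians, site by site, and within a site from last to first. The third derivative of $\log\langle\cosh\rangle_i$ in coordinate $u$ is at most $C\langle|z_u|^3\cosh\rangle_i$, because $\langle\cosh\rangle_i\ge1$. The measure $\langle\cdot\rangle_i$ is independent of site $i$, and all hybrid sums are uniformly sub-Gaussian. The expected error at this site is thus at most $C\,\mathbb E\langle\sum_u|z_u|^3\rangle_i=o(1)$.

**Upper bound.** For each possible $S=S(X)$, let $\mathcal H_0$ be the subspace of $\mathcal H$ whose coordinates vanish on $S$. Write $X=X'+X''$, with $X'\in\mathcal H_0$ and $X''\perp\mathcal H_0$. The second component has dimension at most $|S|$. We can thus partition $\Omega$ into $e^{o(N)}$ cells, on each of which $S$ is fixed and $X''$ varies by at most $1/N$.

Choose $X_0$ in a cell. Replacing $X''$ by $X_0''$ changes the exponent by $o(N)$. Write $X_0''=X_0^\sharp+V$. Then $V$ is supported off $S$ and is orthogonal to $\mathcal H_0$.

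Apply concentration and replacement to $Z=V+X'$, and then drop all constraints on $X'$. In the Gaussian model, $V$ acts as an independent Gaussian field of variance $|V|^2$. By Lemma 5(b,c), the cell contributes at most

$$\Psi_N(X_0^\sharp+|V|g)+o(1)\le\Psi_N(X_0^\sharp)+o(1).$$

A union bound over the cells proves (D2).

**Lower bound.** Use the same decomposition with $X_0=U$. Now $|U'|$ and $|V|$ tend to zero. Restrict the integral to

$$|X''-U''|\le1/N,\qquad |X'|\le2+2\sqrt\alpha,\qquad \|X'\|_\infty\le N^{-1/4}.$$

These fields lie in the set in (D3). The first constraint has Gaussian measure $e^{-\beta N|U|^2/2+o(N)}$.

After Gaussian replacement, the last two constraints have Gibbs probability tending to one. Indeed, given $\sigma$, the vector $X'$ has mean of norm at most $1+\sqrt\alpha+o(1)$ and Gaussian fluctuation of norm at most $\sqrt\alpha+o(1)$. Its law averaged over the disorder is rotationally invariant in $\mathcal H_0$, so its coordinates are $O(\sqrt{\log N/N})$.

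The change in free energy caused by the constraints is bounded by $C(1+\|W\|)$ plus the mean absolute field, so it is uniformly integrable. Removing them therefore changes the expectation by $o(1)$. Lemma 5(a,b) gives (D3). ∎

In particular, $\mathcal F(\{\|X-tY_N\|_3\le\delta\})-\Psi_N(tY)\to0$ as $N\to\infty$ and then $\delta\to0$. The lower bound is (D3). For the upper bound, use (A8) and (D2), replace the part of $X^\sharp$ outside a large fixed ball by a Gaussian using (A4), and remove that Gaussian using (D1). This justifies the interpretation of $\Psi_N$ in Sec. IV.

## Appendix E: Proof of Theorem 3

**Part (i).** By Lemma 5(a), $\Psi_{\rm H}$ is continuous and decreasing for $t>1$. Choose $0<t_0<t_1$ such that $t_1$ maximizes $\Psi_{\rm H}$ on $[t_0,\infty)$ and $\Psi_{\rm H}(t_0)<\Psi_{\rm H}(t_1)$. Let

$$\Omega=\{X\in\mathcal H:\ x_v\ge t_0,\ \|X-x_v\eta^v\|_3\le\delta,\ |X|\le R\}.$$

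Here $R$ is large and $\delta$ is small, both independently of $K$.

For $X\in\partial\Omega$, write $X^\sharp=x_v\eta^v+Z$. By symmetry $\Psi_N(x_v\eta^v)=\Psi_N(x_v)$. Lemma 5 and (A4) give

$$\Psi_N(X^\sharp)\le\Psi_{\rm H}(x_v)-c_\alpha|Z|^2+C\|Z\|_3^3+o(1)\le\Psi_{\rm H}(x_v)-\tfrac12c_\alpha\|Z\|_3^2+o(1).$$

Every point of $\partial\Omega$ has $x_v=t_0+o(1)$, or $\|Z\|_3=\delta+o(1)$, or $|X|>R$. By (D2) and (A8), $\mathcal F(\partial\Omega)\le\Psi_{\rm H}(t_1)-c$, with $c$ independent of $K$.

For a node $u$ at distance $n$ from the leaves, let $Y^u\in\mathcal H$ be $(K\rho)^{-n}$ times the sum of its descendant examples in the original hierarchy. Then

$$|Y^u-\eta^u|^2=s^2\sum_{j=1}^n\lambda^{-j}\le\frac1{\lambda-1}.$$

Applying (D3) to $t_1Y^v$ gives $\mathcal F(\Omega)\ge\Psi_{\rm H}(t_1)-CK^{-1/2}$ for large $K$. Lemma 3 therefore applies.

W.h.p. $N^{-1}\sum_i|\eta_i^u-Y_i^u|\le CK^{-1/2}$ for all $u$. Hence $O^u(\sigma)=\langle m(\sigma),Y^u\rangle+O(K^{-1/2})$ for every $\sigma$. If $\sigma\in\mathcal A$, then $p(\sigma)\ge1/2$, so some $X\in\Omega$ satisfies $|\langle X-m(\sigma),Y^u\rangle|\le N^{-1/4}$ for all $u$. Thus $O^u(\sigma)=h_u(X)+O(K^{-1/2})$.

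Now $h_v=x_v\ge t_0$, while (A1) gives $|h_u|\le\rho x_v+\delta/(1-\rho)$ for $u\ne v$. This proves (2).

**Part (ii).** We have $|Y-\eta^v|=O(K^{-1/2})$. Lemma 5(a) gives $|\Psi_N(tY)-\Psi_N(t)|\le CK^{-1/2}$ for $t\le1$, and shows that $\Psi_N(tY)$ decreases for $t>1$. Outside the retrieval region $\Psi_{\rm H}$ is nonincreasing, and the claim follows. ∎

## Appendix F: The potential near the threshold

From now on $K$, $T$ and $a$ are fixed, and $\epsilon=\lambda-1$ is small. Constants may depend on $K,T,a$, but not on $\epsilon$ unless indicated. By (6), $\sqrt\alpha\asymp\kappa_*\asymp\epsilon^2$.

### 1. Deep fields are nearly Gaussian

Let $n_0=\lceil1/\epsilon\rceil$. Call a node *low* if it is within distance $2n_0$ of an example, and *high* otherwise.

**Lemma 7.** *Let $X\in\mathcal H$, and let $\mathcal D$ be a set of nodes that is closed under taking successors and does not contain $v$. For every field $Z$,*

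$$\big\|X|_{\mathcal D\cap\mathrm{high}}\big\|_3\le C\sqrt\epsilon\,|Z|+C_\epsilon\big\|X|_{\mathcal D}-Z\big\|_3. \tag{F1}$$

*For every $U\in\mathcal H_\infty$,*

$$\|U\|_3\le C_1\sqrt\epsilon\,|U|. \tag{F2}$$

*Proof.* Group the generations into blocks of length $n_0$. For block $j$, choose the generation in block $j+1$ on which $Z$ has the smallest $\ell^2$ norm, and call this norm $\zeta_j$. Then $\sum_j\zeta_j^2\le\epsilon|Z|^2$.

Let $u\in\mathcal D$ be a high node of block $j$, lying $n\le2n_0$ steps before the chosen generation. Since $\lambda^{n_0}\le C$, iterating (A2) gives $|x_u|\le CK^{-n/2}\sum_w|x_w|$, summed over the nodes $n$ steps beyond $u$. Insert $|x_w|\le|z_w|+|x_w-z_w|$. The second summand gives the last term of (F1), since the sums have size and multiplicity bounded in terms of $\epsilon$.

For the first summand we use Hedberg's argument [22]. Add zero coordinates so that every node of $\mathcal D$ that is not an example has $K$ successors. Let $A_u=K^{-n}\sum_w|z_w|$, and let $M_w$ be the largest of these averages that involves $w$. Then $A_u\le\min(M_w,K^{-n/2}\zeta_j)$. Summing two geometric series,

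$$\sum_uK^{3n/2}A_u^3=\sum_w\sum_{u\text{ before }w}K^{n/2}A_u^3\le C\zeta_j\sum_wM_w^2\le C\zeta_j^3 .$$

The last step is Doob's $L^2$ maximal inequality. Summing over $j$ proves (F1).

On the infinite tree all nodes are high. Take $Z=U|_{\mathcal D}$ with $\mathcal D$ the complement of $v$, and control the coordinate at $v$ by (A2). This gives (F2). ∎

### 2. Expansion at small load

Put $\mathcal E(q)=\frac12\int_q^1\sqrt{\Sigma(p)}\,dp$ for $q\le1$, and $\mathcal E(q)=0$ for $q>1$.

**Proposition 8.** *Let $U\in\mathcal H_\infty$, $|U|\le R$ and $q=|U|^2/r^2$. Uniformly in $U$, as $N\to\infty$ and then $\epsilon\to0$,*

$$\Psi_N(U)\le G_0(r)+\frac{b\,\kappa(U)}{24r^4}+\sqrt\alpha\,\mathcal E(q)+o(\sqrt\alpha). \tag{F3}$$

*Equality holds when $q\le1$. In particular, (9) holds.*

*Proof.* **Reduction to a sphere.** Put $\varrho^2=|U|^2+|z|^2$, and define $\widetilde G$ and $\Gamma$ by

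$$\widetilde G(z)=\frac1N\sum_if(U_i+g_i\cdot z)-\frac{\varrho^2}2=G_0(\varrho)+\Gamma(z).$$

As in the proof of (D3), we may restrict to $|z|\le5$. There $\widetilde G$ has Lipschitz constant at most $5+\|W\|^{1/2}$. Comparing with the integral over a ball of radius $\alpha$ gives

$$\Psi_N(U)=\mathbb E\max\widetilde G+O(\alpha\log(1/\alpha)).$$

The same comparison shows that Gibbs samples maximize $\widetilde G$ up to this error. By the concentration in Appendix D, the maximum itself is within this error of $\Psi_N(U)$.

By (A6) and (F2),

$$\mathbb E\Gamma(z)=-\tfrac1{24}\kappa(U)\,\mathbb Ef^{(4)}(\varrho g)+O(\epsilon^{5/2}). \tag{F4}$$

Moreover, for each fixed $\delta>0$, w.h.p.

$$|\nabla\Gamma|\le C\sqrt\alpha,\qquad|\nabla\Gamma(z)-\nabla\Gamma(z')|\le C\sqrt{\alpha\delta}\quad\text{if }|z-z'|\le\delta. \tag{F5}$$

For $U=tY$ with $|t|\le2$, the same bounds hold for the gradient in $(t,z)$. To see this for the mean, differentiate twice in $(t,|z|^2)$ and apply (A6). For the centered part, a directional derivative is an empirical mean whose summands have Lipschitz increments in the sub-exponential norm. Chaining with Bernstein's inequality [20] bounds its size by $C\sqrt\alpha$ and its oscillation by $C\delta\log(2/\delta)\sqrt\alpha$.

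We have $G_0'(x)=x\,[\mathbb Ef''(xg)-1]$, and $\mathbb Ef''(xg)$ decreases strictly from $\beta$ to zero. So $r$ is the unique maximizer of $G_0$. Since $\Gamma=O(\sqrt\alpha)$, only $\varrho=r+o(1)$ matters. If $|U|$ exceeds $r$ by a fixed amount, (F3) is immediate.

By (F4) and (F5), it remains to maximize $\Gamma-\mathbb E\Gamma$ on the sphere $|z|^2=r^2(1-q)_+$. For $q\ge1$ this sphere is a point and contributes nothing.

**Reduction to a spin glass.** Let $q<1$ and $z=r\sqrt{1-q}\,\omega$, with $|\omega|=1$. Denote the centered summands of $\Gamma$ by $\bar f_i(\omega)$. By (A4), their covariance converges uniformly to $\Xi(q+(1-q)\,\omega\cdot\omega')$.

Take a $\delta$-net of the sphere with at most $(C/\delta)^P$ points. Replace the maximum by

$$\frac1{\vartheta N}\log\sum_{\omega\in\text{net}}e^{\vartheta\sum_i\bar f_i(\omega)},\qquad\vartheta=\Theta\sqrt\alpha .$$

The error is at most $C\sqrt\alpha\,[\sqrt\delta+\Theta^{-1}\log(C/\delta)]$. By Dudley's bound, the same holds for a Gaussian process with the limiting covariance. For any probability average independent of site $i$,

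$$\mathbb E\log\langle e^{\vartheta\bar f_i}\rangle=\tfrac12\vartheta^2\,\mathbb E\big[\langle\bar f_i^2\rangle-\langle\bar f_i\rangle^2\big]+O(\vartheta^3).$$

The leading term depends only on the covariance. Replacing the $\bar f_i$ one by one by these Gaussian processes thus costs $o(\vartheta)$ in total. Let $\epsilon\to0$, then $\Theta\to\infty$, then $\delta\to0$.

We now use the ground state formula [23]. Let $\xi$ be a polynomial with nonnegative coefficients. For a centered Gaussian process with covariance $\xi(\omega\cdot\omega')$ on the unit sphere of $\mathbb R^P$, the expected maximum divided by $\sqrt P$ tends to

$$\frac12\inf_\psi\Big[\xi'(0)\psi(0)+\int_0^1\Big(\xi''\psi+\frac1\psi\Big)\Big],$$

where $\psi$ ranges over positive, concave, nonincreasing functions.

The Hermite expansion shows that $\Xi$ has nonnegative coefficients, and $\Xi''(1)<\infty$. The formula extends to our covariance by truncation. On the probabilistic side this follows from the net comparison above, which also gives uniformity in $q$. On the variational side, near-minimizers are bounded because $\psi(p)\ge(1-p)\psi(0)$. After a change of variables, the coefficient of $\sqrt\alpha$ is

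$$\frac12\inf_\psi\Big[\Xi'(q)\psi(q)+\int_q^1\Big(\Xi''\psi+\frac1\psi\Big)\Big]. \tag{F6}$$

**Solution of the variational problem.** We first show that $(\Xi'')^{-1/2}$ is concave. The product formula for $\cosh$ writes $f''(x)$ as $\beta$ times a product of factors $(1+c_jx^2)^{-1}$ with $c_j>0$. Hence $f''(rx)$ is a positive mixture of functions $e^{-\ell x^2/2}$.

Since $\Xi''(p)=r^4\,\mathbb E[f''(rg)f''(rg_p)]$, the function $\Xi''$ is a positive mixture of the functions

$$\big[(1+\ell)(1+\ell')-\ell\ell'p^2\big]^{-1/2}.$$

Each has a concave power $-1/2$. The reverse Minkowski inequality preserves this property under mixtures.

Let $0<q<1$, and let $p_*$ attain the infimum that defines $\Sigma(q)$. It is unique because $\Xi'$ is strictly convex. If $p_*<1$, then $\Sigma(q)=\Xi''(p_*)$. Define $w(p)=\Sigma(q)(p-q)$ on $[q,p_*]$ and $w=\Xi'$ on $[p_*,1]$.

Then $w\le\Xi'$, $w(q)=0$ and $w(1)=\Xi'(1)$. For nonincreasing $\psi$, integration by parts gives

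$$\Xi'(q)\psi(q)+\int_q^1\Xi''\psi\ge\int_q^1w'\psi .$$

So (F6) is at least $\int_q^1\sqrt{w'}$. Equality holds for $\psi=(w')^{-1/2}$. This choice is admissible, being either a constant or the minimum of a constant and $(\Xi'')^{-1/2}$. Thus (F6) equals

$$\sqrt{(p_*-q)\,\Xi'(p_*)}+\int_{p_*}^1\sqrt{\Xi''}.$$

This expression is stationary in $p_*$ when $p_*<1$. Its derivative in $q$ is therefore $-\frac12\sqrt{\Sigma(q)}$. It vanishes at $q=1$, so it equals $\mathcal E(q)$. The case $q=0$ follows by continuity. ∎

### 3. Shape of the limiting potential

We have $V_a'(q)=bq/12-\frac12\sqrt{a\Sigma(q)}$ and $\Sigma(q)\ge\Xi''(0)=r^4$. Optimizing first over $q$, at $q=2p/3$, gives

$$\sup_q\frac{b^2q^2}{36\,\Sigma(q)}=\frac{b^2}{36}\sup_{q<p\le1}\frac{q^2(p-q)}{\Xi'(p)}=a_c(T).$$

If $a>a_c$, it follows that

$$V_a'\le-\tfrac12(\sqrt a-\sqrt{a_c})\,r^2\quad\text{on }[0,1). \tag{F7}$$

If $a<a_c$, then $V_a'(q_1)>0$ for some $q_1$. Since $V_a'\to-\infty$ at $1$, the maximizers on $[q_1,1]$ are interior. The function $V_a$ is analytic on each side of the point $1-\Xi'(1)/\Xi''(1)$. It is nonconstant on each side, because $V_a'<0$ near $0$ and near $1$. Hence $V_a$ has a strict local maximum $q_*\in(0,1)$.

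## Appendix G: Proof of Theorem 2

### 1. Below the critical load

Let $t=r\sqrt{q_*}$. We choose $R$ large, then $\delta$ small, then $\epsilon$ small, and set

$$\Omega=\big\{X\in\mathcal H:\ \|X-tY_N\|_3\le\delta\sqrt\epsilon,\ \ \|X|_{\rm low}\|_3\le\delta\epsilon,\ \ |X|\le R\big\}.$$

Nearby concepts are controlled by Proposition 8. The barrier toward distant nodes and examples can be smaller than its error term, so we control these by (D1).

**Step 1: nearby concepts.** We claim that there is $c(\delta)>0$ such that

$$\Psi_N(U)\le\Psi_N(tY)-c(\delta)\kappa_* \tag{G1}$$

for large $N$, whenever $U\in\mathcal H_\infty$ satisfies

$$|U|\le R,\qquad\|U-tY\|_3\le\delta\sqrt\epsilon,\qquad|U-tY|\ge\delta/(2C_1).$$

Write $U=t'Y+Z$ with $Z\perp Y$. At $v$, the coordinate of $Z$ vanishes and that of $Y$ has order $\sqrt\epsilon$. Thus $|t'-t|\le C\delta$. By (F2) and the boundedness of $\kappa$ on $\ell^3$,

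$$\|Z\|_3\le C\sqrt\epsilon\min(\delta,|Z|),\qquad|\kappa(U)-\kappa(tY)|\le C\delta\kappa_* .$$

If $|Z|\ge\delta^{1/4}$, then $\mathcal E(|U|^2/r^2)\le\mathcal E(q_*)-c\sqrt\delta$. This loss exceeds the possible gain in $\kappa$, and (F3) gives (G1).

If $|Z|<\delta^{1/4}$, the terms of $\kappa(U)$ of degree three or four in $Z$ are at most $C\sqrt\epsilon\|Z\|_3^3\le C\delta\kappa_*|Z|^2$. Proposition 4 gives $\kappa(U)\le\kappa_*(|U|^4-c|Z|^2)$. By (F3),

$$\Psi_N(U)\le G_0(r)+\kappa_*\big[V_a(|U|^2/r^2)-c|Z|^2\big]+o(\kappa_*).$$

Here $|U|^2/r^2$ is close to the strict local maximum $q_*$. Since $|U-tY|\ge\delta/(2C_1)$, at least one of $|Z|$ and $\big||U|-t\big|$ is at least $c\delta$. This proves (G1).

**Step 2: distant nodes.** Now fix $\epsilon$, so that $o(1)$ refers to $N\to\infty$. By (D3), $\mathcal F(\Omega)\ge\Psi_N(tY)-o(1)\ge-1$. By (A8), we may discard the part of $\partial\Omega$ where $|X|>R$. Choose $X_N$ in the remaining part so as to maximize $\Psi_N(X_N^\sharp)$ up to $o(1)$.

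Along a subsequence, $X_N$ converges coordinatewise to some $U\in\mathcal H_\infty$ with $|U|\le R$ and $\|U-tY\|_3\le\delta\sqrt\epsilon$. Write $X_N^\sharp=U_N+Z_N$, where $U_N$ is the restriction to a ball around $v$. Let the radius of the ball tend to infinity so slowly that it contains no low node and $|U_N-U|\to0$.

The constraints defining $\Omega$, together with (F1), give up to $o(1)$

$$\|Z_N|_{\rm high}\|_3\le C\sqrt\epsilon\min(\delta,|Z_N|),\qquad\|Z_N|_{\rm low}\|_3\le\min(\delta\epsilon,|Z_N|).$$

Consequently

$$\|Z_N\|_3^4+\|X_N^\sharp\|_3^3\,\|Z_N\|_3^3\le C\delta\epsilon^2|Z_N|^2+o(1).$$

By (A1), the overlaps of $U_N$ tend to zero uniformly on the boundary of the ball and beyond it. Formula (A3) thus gives $|\kappa(X_N^\sharp)-\kappa(U_N)|\le C\|Z_N\|_3^4+o(1)$.

By Lemma 5(a) and (A6), we can replace $Z_N$ by $|Z_N|g$ at a cost of $C\delta\epsilon^2|Z_N|^2+o(1)$. Since $c_\alpha\asymp\epsilon^2$ and $\delta$ is small, (D1) yields

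$$\Psi_N(X_N^\sharp)\le\Psi_N(U)-\tfrac12c_\alpha|Z_N|^2+o(1). \tag{G2}$$

**Step 3: the barrier.** If $|U-tY|\ge\delta/(2C_1)$, then (G1) and (G2) place $\Psi_N(X_N^\sharp)$ below $\mathcal F(\Omega)$ by a positive constant.

Otherwise $\|U-tY\|_3<\delta\sqrt\epsilon/2$, by (F2). Applying (D3) to the transfer of $U$ gives $\mathcal F(\Omega)\ge\Psi_N(U)-o(1)$. Since $X_N\notin\Omega$, we must have $|Z_N|\ge\delta\epsilon/2-o(1)$. So (G2) again gives a positive gap.

Neither gap depends on the subsequence. By (D2), the hypothesis of Lemma 3 holds w.h.p.

**Step 4: the overlaps.** For $X\in\Omega$, Eqs. (A1), (A5) and (A7) give

$$O^u=\mathbb Ef''(|X|g)\,\big[t\,h_u(Y_N)+O(\delta\sqrt\epsilon)\big]+O(\epsilon^{3/2}).$$

The prefactor is bounded below. By (B1), the gap between $h_v(Y_N)$ and all other $|h_u(Y_N)|$ has order $\sqrt\epsilon$. This proves (2), and hence part (i).

### 2. Above the critical load

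By Lemma 5(a), the derivative of $\Psi_N(tY)$ in $t$ is at most $1-t$. It therefore suffices to treat $[0,1]$, which we divide into three intervals.

**Small fields.** Let $t_1<t_2\le t_0$. Apply Lemma 5(a) to $t_2Y$ and $t_1Y+\sqrt{t_2^2-t_1^2}\,g$. For the resulting $\Phi$, put $\Phi_t(x)=\mathbb E\Phi\big(x+\sqrt{t_2^2-t^2}\,g\big)$. Then

$$\frac d{dt}\,\mathbb E\Phi_t(tY)=t\,\mathbb E\varphi(Y),\qquad\varphi(y)=t^{-1}y\,\Phi_t'(ty)-\Phi_t''(ty).$$

The function $\varphi$ is even and has zero Gaussian mean. It satisfies the hypotheses of Lemma 1 uniformly in $t$, and $|\varphi^{(4)}(y)|\le Ct^2(1+|y|)$. By (A6), $|\mathbb E\varphi(Y)|\le C(t_0^2+\sqrt\epsilon)\kappa_*$. Integrating and using (D1), we obtain

$$\Psi_N(t_2Y)-\Psi_N(t_1Y)\le-\big[c_\alpha-C(t_0^2+\sqrt\epsilon)\kappa_*\big](t_2^2-t_1^2)+o(1).$$

The bracket is positive for a small fixed $t_0$ and all small $\epsilon$.

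For $t\ge t_0$, use $\widetilde G(t,z)$ from Appendix F with $U=tY$. We have $\frac d{dt}\Psi_N(tY)=\mathbb E\langle\partial_t\widetilde G\rangle$ and $|\partial_t\widetilde G|\le1+N^{-1}\sum_i|Y_i|$. By uniform integrability and integration in $t$, it suffices to show that $\partial_t\widetilde G\le-c\sqrt\alpha$ at a Gibbs sample $z$, with probability tending to one.

We use Laplace's principle in one dimension. Conditionally on the other coordinates, a Gibbs sample maximizes its log-density along a line up to $o(N)$. The derivative of the log-density along that line is then also $o(N)$.

**Large fields.** Let $r-\delta\le t\le1$, with $\delta$ small. Since Gibbs samples nearly maximize $\widetilde G$, they satisfy $|z|\le C\sqrt\delta$ for small $\epsilon$. The vector

$$\nabla_z\Gamma(t,0)=\frac1N\sum_if'(tY_i)\,g_i$$

has norm at least $c\sqrt\alpha$. Let $e$ be its direction. By (F5), $\partial_e\Gamma\ge c\sqrt\alpha/2$ throughout $|z|\le C\sqrt\delta$.

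The term $G_0(\varrho)$ is even in $z\cdot e$. Maximality along $e$ therefore gives $z\cdot e\ge-o(1)$, and stationarity gives

$$\frac{G_0'(\varrho)}\varrho\,(z\cdot e)\le-\frac c2\sqrt\alpha+o(1).$$

Since $G_0'(\varrho)/\varrho$ is bounded, $z\cdot e$ is positive. Hence $G_0'(\varrho)/\varrho\le-c'\sqrt{\alpha/\delta}$. For small $\delta$,

$$\partial_t\widetilde G=t\,G_0'(\varrho)/\varrho+\partial_t\Gamma\le-\sqrt\alpha .$$

**Intermediate fields.** Let $t_0\le t\le r-\delta$. A Gibbs sample has $\varrho$ close to $r$, so $|z|$ is bounded below. Increase $t$ while keeping $\varrho$ and $z/|z|$ fixed. The derivative of $\widetilde G$ along this curve is

$$D_t=\partial_t\widetilde G-\frac t{|z|}\,\partial_{|z|}\widetilde G .$$

Only $\Gamma$ varies along the curve. By (F5), a step of length $h$ in $t$ changes $\widetilde G$ by $hD_t+O(h^{3/2}\sqrt\alpha)$.

The starting point is a maximizer up to $o(\sqrt\alpha)$, and the final value is at most the maximum at $t+h$. By (9) and (F7), the change is therefore at most $-ch\sqrt\alpha+o(\sqrt\alpha)$. Choosing $h$ small and then $\epsilon$ small gives $D_t\le-c\sqrt\alpha/2$.

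Finally, the log-density of $|z|$ given its direction is $\beta N\widetilde G+(P-1)\log|z|$. Stationarity gives $\partial_{|z|}\widetilde G=-T\alpha/|z|+o(1)\le o(1)$ as $N\to\infty$. Hence $\partial_t\widetilde G\le D_t+o(1)$, which completes the proof of part (ii). ∎
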